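# The Trade-off Curve of Calibrated Recommendations: Linear in the Slots, Exponential in the Categories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrated recommender weighs the relevance of a list against its divergence from the user's category proportions. When every item has one category, a minimum-cost flow finds the best list for any trade-off weight $\lambda$. We ask how often this list has to change as $\lambda$ runs from 0 to 1. For $n$ slots and $c\ge2$ categories, we prove that the trade-off curve has at most $2^{c-2}n$ breakpoints, whatever the number of items. The constant is optimal: for each fixed $c$, some instances have $(2^{c-2}-o(1))n$ breakpoints. If all slots rank the items in the same order, the maximum drops to exactly $(c-1)n$. If every category has a target share of at least $\eta$, there are $O(cn/\eta^2)$ breakpoints. For a uniform target, the maximum is exactly the length of the longest chain in the dominance order on partitions of $n$ into at most $c$ parts.

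**KEYWORDS:** recommender systems, calibration, parametric minimum-cost flow

## 1 INTRODUCTION

Calibration asks that a recommended list reflect the user's interests in their proper proportions. Steck [13] pursued this goal with a greedy algorithm, and Seymen et al. [12] with integer programming. Abdollahpouri et al. [1] showed that a minimum-cost flow optimizes a weighted combination of relevance and miscalibration. They compared these methods by varying the weight $\lambda$ and plotting the resulting trade-off.

The weight is commonly explored on a fixed grid [4], and a grid can skip lists. A platform that tunes $\lambda$ for each user, or offers it as a slider, needs to know how many lists there are to compute and store. To our knowledge, this number has not been studied.

Parametric optimization gives some first answers (see [11] for a survey). General parametric flows can have exponentially many breakpoints [2]. For gross substitutes valuations, Dütting et al. [6] proved a quadratic bound and showed that quadratic growth occurs. In our setting, with $m$ items, the same kind of argument gives $n(\min(m,cn)-n)$. If relevance does not depend on the slot, Dey's bound on levels in line arrangements gives $O(mn^{1/3})$ [5]. Cong et al. [3] apply that bound to trade-off curves in incentive allocation. For $m\ge 2n$, these bounds are superlinear in $n$ even when there are only a few categories.

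In this paper, we determine the worst case asymptotically for every fixed number of categories. Throughout, each item has one category and the target distribution is strictly positive. Our contributions are as follows:

- We prove that there are at most $2^{c-2}n$ breakpoints (Theorem 4.1).
- We show that the constant $2^{c-2}$ is optimal for every $c$, and that $O(\log n)$ categories can produce more than $n^{1.1}$ breakpoints (Theorem 5.1).
- We identify two conditions that the exponential factor requires. The slots must disagree about the ranking of the items (Theorem 4.2), and some category must have an exponentially small target share (Theorem 4.4). For uniform targets we find the exact maximum (Theorem 4.3).

## 2 THE TRADE-OFF CURVE

There are $n$ slots, $m\ge n$ items and $c\ge2$ categories. Each item belongs to one category, as in the optimality proof of [1]. The target distribution $p$ has $p_k>0$ for all $k$. Placing item $i$ in slot $j$ has relevance $A_{ij}\in\mathbb R$.

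A *list* $M$ assigns distinct items to the slots. Its relevance $R(M)$ is the sum of the corresponding $A_{ij}$. Its *count vector* $x$ records the number of items from each category, and we write $x(U)=\sum_{k\in U}x_k$. Its miscalibration is

$$D(x)=\sum_{k=1}^c E_{k,x_k},\qquad E_{k,i}=\frac in\ln\frac{i}{np_k},\quad E_{k,0}=0 .$$

The objective of [1] is $(1-\lambda)R-\lambda D$. For $0<\lambda<1$ we set $\mu=\lambda/(1-\lambda)$ and study

$$F(\mu)=\max_M\ \big(R(M)-\mu D(x(M))\big),\qquad \mu>0 .$$

This function is convex and piecewise linear. Let $B$ be its number of breakpoints. Then $B+1$ is the size of the smallest collection of lists that contains an optimum for every $\lambda\in(0,1)$. The Eisner–Severance method [7] finds such a collection with $O(B+1)$ calls to an exact solver.

## 3 SWEEPING THE WEIGHT THROUGH THE NETWORK

The network of [1] has a node $w_{k,i}$ for the $i$-th unit of category $k$, with cost $E_{k,i}-E_{k,i-1}$. We consider these nodes for all $i\ge1$. A count vector $x$ *occupies* those with $i\le x_k$, and $D(x)$ is their total cost. By the mean value theorem,

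$$E_{k,i}-E_{k,i-1}=\frac1n\Big(1+\ln\frac{\xi_i}{np_k}\Big),$$

where $\xi_i\in(i-1,i)$ does not depend on $k$, and $\xi_1=1/e$. The costs are therefore ordered in the same way as the *heights* $t_k(i)=\xi_i/p_k$.

A *swap* from $k$ to $k'\ne k$ replaces $x$ by $x-e_k+e_{k'}$. It is *downhill* if $t_{k'}(x_{k'}+1)<t_k(x_k)$, that is, if it lowers $D$.

**Comparing two lists.** Let $M,M'$ have count vectors $x,x'$. Their symmetric difference, as matchings, consists of disjoint alternating cycles and paths. Each path joins an item used only by $M$ to an item used only by $M'$. For each path, draw an arc from the category of the first item to the category of the second. Call the resulting multigraph $H(M,M')$. At category $k$, its out-degree minus its in-degree is $x_k-x'_k$.

Switching $M$ along any collection of the alternating paths and cycles gives a list, and the changes in relevance add up. Switching $M'$ along the same collection changes its relevance by the opposite amount. Switching $M$ along a directed path of $H(M,M')$ from $k$ to $k'$ performs a swap from $k$ to $k'$.

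The next proposition is an instance of the exchange argument of discrete convex analysis [10].

**Proposition 3.1.** *There are lists $M^0,\dots,M^T$ with $T\ge B$ such that $M^0$ has maximum relevance and is optimal for some $\mu>0$. Any two consecutive lists are optimal for a common $\mu>0$, and their count vectors $x^\ell,x^{\ell+1}$ differ by a downhill swap.*

*Proof.* Suppose $M,M'$ are both optimal at $\mu$, with $D(x')<D(x)$. Decompose $H(M,M')$ into directed cycles and directed paths, where each path runs from a category with $x_k>x'_k$ to one with $x_k<x'_k$. Each directed path defines one piece of the symmetric difference. Everything else forms one further piece, which does not affect the counts.

Let $\alpha_s$ and $\delta_s$ be the changes in $R$ and $D$ when $M$ is switched along piece $s$ alone. Optimality gives $\alpha_s-\mu\delta_s\le0$. Since node costs increase within each category, $\sum_s\delta_s\le D(x')-D(x)<0$. Hence

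$$\sum_s(\alpha_s-\mu\delta_s)\ \ge\ R(M')-R(M)-\mu\big(D(x')-D(x)\big)=0 .$$

Every term is therefore zero, and some $\delta_s$ is negative. That piece gives a downhill swap to another list optimal at $\mu$.

Now start with a list $M^0$ that is optimal on the first linear piece of $F$. Letting $\mu\to0$ shows that it has maximum relevance. At each breakpoint, apply the step above until $D$ is smallest among the lists optimal there. This takes at least one swap and ends with a list optimal on the next linear piece. □

We call this sequence the *sweep*. At most $\min(m,cn)$ nodes can ever be occupied. If we rank them by height, every swap lowers the total rank of the occupied ones. This standard potential (compare [6, 9]) gives the bound $n(\min(m,cn)-n)$ mentioned above.

For lower bounds, we use geometrically separated relevance values to make item–slot pairs available in stages.

**Proposition 3.2.** *Let $\Gamma_0\subseteq\dots\subseteq\Gamma_T$ be sets of item–slot pairs, each containing a list. Let $D_\ell$ be the least miscalibration of a list within $\Gamma_\ell$. If $D_0>\dots>D_T$, then some matrix $A$ gives $B\ge T$. If membership in each $\Gamma_\ell$ depends only on the item, then so does $A_{ij}$.*

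*Proof.* Let $\epsilon$ and $\Delta$ be the smallest positive and the largest difference between miscalibrations of two lists. Fix $\Lambda>n(1+\Delta/\epsilon)$. Set $A_{ij}=-\Lambda^\ell$, where $\ell$ is the first index with $(i,j)\in\Gamma_\ell$, or $\ell=T+1$ if there is none.

At $\mu=n\Lambda^\ell/\epsilon$, a best-calibrated list in $\Gamma_\ell$ scores at least $-n\Lambda^\ell-\mu D_\ell$. A list in $\Gamma_\ell$ with larger $D$ scores less than $-\mu(D_\ell+\epsilon)$, which equals that bound. A list not contained in $\Gamma_\ell$ scores at most $-\Lambda^{\ell+1}-\mu(D_\ell-\Delta)$, which is smaller. Thus $F$ has slope $-D_\ell$ at $\mu$, and it has at least $T+1$ different slopes. □

## 4 RESULTS

For $t\ge0$, let $N_k(t)$ be the number of nodes of category $k$ with height at most $t$. Write $N_U(t)=\sum_{k\in U}N_k(t)$, and define

$$\Phi_t(x)=\sum_k\big(x_k-N_k(t)\big)^+ .$$

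This is the number of occupied nodes of height greater than $t$. A downhill swap increases no $\Phi_t$. If the newly occupied node has height $t_0$, the swap lowers $\Phi_{t_0}$ by exactly one.

### 4.1 Overall bound

**Theorem 4.1.** *Every instance has $B\le2^{c-2}n$.*

*Proof.* For each set $U$ of categories, define the integer

$$L_U(x)=\min_{t\ge0}\big(\Phi_t(x)+N_U(t)\big).$$

This is a discrete analogue of a value of the weighted Lorenz curve from relative majorization [15]. It never increases along the sweep. Keeping only the terms of $\Phi_t$ with $k\in U$ shows that $L_U(x)\ge x(U)$.

Consider one swap of the sweep, made from a list $M$ with count vector $x$. Let $t_0$ be the height of the newly occupied node, and let $U^+=\{k:x_k>N_k(t_0)\}$. Charge the swap to the set $U$ of categories reachable from $U^+$ in $H(M,M^0)$, including $U^+$ itself. This set has two properties.

First, no arc leaves $U$, so $x(U)\le x^0(U)$.

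Second, $U$ contains no $k'$ with $x_{k'}<N_{k'}(t_0)$. Otherwise there is a directed path from some $k\in U^+$ to $k'$. Switching $M^0$ along it cannot raise relevance, so switching $M$ along it cannot lower relevance. The resulting swap is downhill, because

$$t_{k'}(x_{k'}+1)\le t_0<t_k(x_k).$$

This contradicts the optimality of $M$ at a positive $\mu$.

By the second property and $U^+\subseteq U$, we have $\Phi_{t_0}(x)+N_U(t_0)=x(U)$. So $L_U(x)=x(U)$, and $t_0$ attains the minimum. The swap lowers $\Phi_{t_0}$, and therefore it lowers $L_U$.

Just before any swap charged to $U$, the value of $L_U$ is at most $x^0(U)$, by the first property. At the end of the sweep it is at least $x^T(U)$. Hence

$$B\le T\le\sum_U\big(x^0(U)-x^T(U)\big)^+ .$$

Write $x^0-x^T$ as a sum of at most $n$ vectors $e_k-e_{k'}$ with $k\ne k'$. Each is positive on exactly $2^{c-2}$ sets $U$, namely those containing $k$ but not $k'$. The right-hand side is thus at most $2^{c-2}n$. □

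### 4.2 Slots with a common ranking

Relevance is often an item score multiplied by a nonnegative position discount. The slots then agree on the order of the items.

**Theorem 4.2.** *Suppose the items can be numbered so that $A_{1j}\ge\dots\ge A_{mj}$ for every slot $j$. Then $B\le(c-1)n$. For every $n$ and $c$, equality holds in some instance whose relevance does not depend on the slot.*

*Proof.* Let $W(x)$ be the largest relevance of a list with counts $x$. It is attained using the first $x_k$ items of each category $k$. We therefore identify the node $w_{k,i}$ with the $i$-th item of category $k$, and place a token on each occupied node.

Each swap of the sweep moves one token to a smaller height. It also strictly lowers $W$, since the two lists tie at a positive $\mu$. The token must then move to a later item: substituting an earlier item in the same slot would not lower relevance.

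Within one category, later items have greater heights. So no token visits a category twice, and each of the $n$ tokens moves at most $c-1$ times.

For equality, take $n$ items per category and $p_{k+1}\ge e\,n\,p_k$. Then $t_{k+1}(n)<t_k(1)$. Begin with the items of category 1 available in all slots. Release the remaining items one at a time, in order of category. Each of these $(c-1)n$ releases supplies a node lower than the highest occupied one, so it lowers the least attainable $D$. Proposition 3.2 applies. □

### 4.3 User groups analysis

We next consider how the answer depends on the user's target. A partition of $n$ is a nonincreasing vector of nonnegative integers with sum $n$. One partition *dominates* another if each of its prefix sums is at least as large. Let $h(n,c)$ be the number of steps in a longest chain of this order among partitions with at most $c$ nonzero parts.

**Theorem 4.3.** *Among instances with $n$ slots and the uniform target on $c$ categories, the maximum of $B$ is exactly $h(n,c)$.*

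*Proof.* A swap from $k$ to $k'$ is now downhill exactly when $x_k\ge x_{k'}+2$. The sorted count vector then strictly descends in the dominance order, so $B\le h(n,c)$.

Conversely, take a strictly descending chain $\pi^0,\dots,\pi^T$ and $n$ items per category. In $\Gamma_\ell$, allow slot $j$ to use categories $1,\dots,k$, where $k$ is the least index with $\pi^\ell_1+\dots+\pi^\ell_k\ge j$. These sets are nested, and $\Gamma_\ell$ contains a list with counts $\pi^\ell$.

Every list in $\Gamma_\ell$ has prefix sums at least those of $\pi^\ell$, so its sorted count vector dominates $\pi^\ell$. Since $D$ is symmetric and strictly convex, $D_\ell=D(\pi^\ell)$, and these values strictly decrease. Apply Proposition 3.2. □

For $c\ge n$, write $n=k(k+1)/2+r$ with $0\le r\le k$. Greene and Kleitman [8] proved that $h(n,c)=(k^3-k)/3+rk$, which is asymptotic to $(2n)^{3/2}/3$. For example, a user with a uniform target needs at most 21 lists of length ten to cover every $\lambda$.

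For fixed $c$, we have $h(n,c)=(c-1)n/2-O(c^3)$. Indeed, $\sum_k(k-1)\pi_k$ rises at each step and never exceeds $(c-1)n/2$. Starting from $(n,0,\dots,0)$, move a unit from part $k$ to part $k+1$ whenever $\pi_k\ge\pi_{k+1}+2$. Each move raises the sum by one, and at the end all parts are within $c$ of $n/c$.

More generally, the dependence on $c$ is polynomial whenever $1/\min_kp_k$ is polynomial in $c$.

**Theorem 4.4.** *If $p_k\ge\eta$ for all $k$, then $B\le1600\,cn/\eta^2$.*

*Proof.* Let $\mathcal T$ be the set of all heights. We have $|N_k(t)-p_kt|<1$, so a half-open interval of length $a$ contains at most $a+2c$ points of $\mathcal T$. For each multiple $\gamma$ of $\eta/2$ in $(0,1]$, define the convergent sum

$$Z_\gamma(x)=\sum_{t\in\mathcal T}\exp\Big(-\frac{\Phi_t(x)+\gamma t}{c}\Big).$$

Along the sweep, $\ln Z_\gamma$ never decreases. It rises by at most $n/c$ in total, because $0\le\Phi_t\le n$.

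Consider a swap from $x$ into category $k'$, with $t_0=t_{k'}(x_{k'}+1)$. Let $U=\{k:x_k>N_k(t_0)\}$, which does not contain $k'$. Choose $\gamma$ with $\eta/4\le\gamma-p(U)\le3\eta/4$. For $V=U$ or $V=U\cup\{k'\}$,

$$\Phi_t(x)\ \ge\ x(V)-N_V(t)\ \ge\ \Phi_{t_0}(x)-1-p(V)(t-t_0)-2c .$$

Use the first choice for $t\ge t_0$ and the second for $t<t_0$. This gives

$$\Phi_t(x)+\gamma t\ \ge\ \Phi_{t_0}(x)+\gamma t_0+\tfrac\eta4|t-t_0|-3c .$$

Cut each side of $t_0$ into intervals of length $4c/\eta$. Each holds at most $6c/\eta$ heights. So the ratio of $Z_\gamma(x)$ to its $t_0$-term is at most

$$2e^3\cdot\frac{6c/\eta}{1-1/e}\le \frac{400c}{\eta}.$$

The swap multiplies that term by $e^{1/c}$, and hence raises $\ln Z_\gamma$ by at least $\eta/(800c^2)$. Each $\gamma$ is therefore chosen at most $800cn/\eta$ times, and there are at most $2/\eta$ values of $\gamma$. □

## 5 OPTIMALITY

We now show that the constant in Theorem 4.1 cannot be improved. For $c=2$ and $c=3$, Theorem 4.2 already gives equality.

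**Theorem 5.1.** *Let $d=c-2\ge1$ and $n\ge42^d$. There is an instance with $n$ slots, $c$ categories and at most $3n$ items such that*

$$B\ \ge\ 2^d\big(\lfloor n^{1/d}\rfloor-34\big)^d .$$

*For fixed $c$, this is $(2^{c-2}-o(1))n$. For $n=300^d$, it is $532^d>n^{1.1}$.*

The idea is to use a rare category as a stopover on the way from one category to another, so that one swap becomes two. Each new category roughly doubles the count, somewhat as each stage does in Tóth's construction for $k$-sets [14]. The difficulty is that a pair made available by Proposition 3.2 stays available, so slots could return to stopovers they have left. We prevent this by filling those stopovers with other slots.

**Places and labels.** Partition the items into *places*, each consisting of items of one category. Slots move between places. A place is *full* if it holds as many slots as it has items, and it never holds more. At any moment, let $\Gamma$ consist of the pairs $(i,j)$ such that slot $j$ has visited the place containing item $i$. This set only grows.

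We will take $p_k$ proportional to a weight $\omega_k>0$. The *level* of category $k$ is $x_k/\omega_k$, where $x$ is the current count vector.

**Proposition 5.2.** *Suppose all levels are positive and the places have labels $\rho(P)$ satisfying the following.*

1. *Each label is at least the level of its place's category, with equality unless the place is full.*
2. *Each slot is in a place of least label among those it has visited.*

*Then $x$ is the unique count vector minimizing $D$ among lists in $\Gamma$.*

*Proof.* Let $y_P$ be the current number of slots in $P$. Let $y'_P$ be the number for another list in $\Gamma$, with count vector $x'$. Condition 2 gives $\sum_P(y'_P-y_P)\ln\rho(P)\ge0$.

Replacing $\rho(P)$ by the level of its category cannot decrease this sum. By condition 1, the replacement only lowers labels of full places, where $y'_P\le y_P$. Thus $\sum_k(x'_k-x_k)\ln(x_k/\omega_k)\ge0$. Since $x$ and $x'$ both sum to $n$,

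$$n\big(D(x')-D(x)\big)=\sum_kx'_k\ln\frac{x'_k}{x_k}+\sum_k(x'_k-x_k)\ln\frac{x_k}{\omega_k}.$$

The first sum is positive if $x'\ne x$, by Gibbs' inequality. □

**Parameters.** Put $K=\lfloor n^{1/d}\rfloor-34\ge8$ and $\nu_0=1$. For $r=1,\dots,d$, define

$$\omega_r=\frac{\nu_{r-1}}{4^{r-1}},\qquad \nu_r=(K+2)\nu_{r-1}+K\,4^r\sum_{k<r}\omega_k .$$

The numbers $4^{r-1}\omega_k$ for $k\le r$, and hence all $\nu_r$, are integers. Since $\nu_r\ge K\nu_{r-1}$, consecutive weights grow by a factor of at least $K/4\ge2$. So $\sum_{k<r}\omega_k\le8\omega_r/K$, which gives $\nu_r\le(K+34)\nu_{r-1}$. As $\nu_1=K+2$, we obtain

$$\nu_d+2\le(K+34)^d\le n. \tag{1}$$

**Channels.** A *channel of depth $r$* will be a collection of places with exactly $4^r\omega_k$ items of each category $k\le r$, and no other items. It is used together with an *entrance* and an *exit*. These are places outside the channel, of two different categories greater than $r$.

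A *run* is a sequence of single-slot moves that takes $\nu_r$ slots from the entrance to the exit. Intermediate stops lie in the channel, which is empty at the start and at the end. No slot returns to the entrance or leaves the exit during a run.

**Proposition 5.3.** *For $0\le r\le d$, there is a channel of depth $r$ with a run containing $(2K)^r$ marked moves, each between places of different categories. Immediately before and after each marked move, let $z_k$ be the number of slots in the channel's places of category $k$. At these moments, the channel's places can be labeled so that:*

*(i) every place $P$ of category $k$ has $1\le z_k/\omega_k\le\rho(P)\le4^r$, and $\rho(P)=z_k/\omega_k$ unless $P$ is full;*

*(ii) every slot in the channel is in a place of least label among the channel's places that it has visited during the run.*

*Proof.* The channel of depth 0 has no places. Its run is one marked move from the entrance to the exit.

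For $r\ge1$, write $Q=4^{r-1}$ and $\nu=\nu_{r-1}$, so that $\omega_r=\nu/Q$. The channel consists of:

- two copies $X$ and $Y$ of the channel of depth $r-1$;
- a *spare* place with $2Q\omega_k$ items of category $k$, for each $k<r$;
- a place $S$ with $4\nu$ items of category $r$.

It has $4^r\omega_k$ items in each category $k\le r$, as required.

The run begins by moving $2\nu$ slots from the entrance to $S$. It then repeats the following two phases $K$ times. A *fresh* slot is one that has not yet left the entrance.

- **Phase A.** Fill $Y$ and the spare places with fresh slots. Perform a run of $X$ on $\nu$ fresh slots, from the entrance to $S$. Then send the slots in $Y$ and in the spare places to the exit.
- **Phase B.** Fill $X$ with fresh slots. Perform a run of $Y$, from $S$ to the exit, on the $\nu$ slots that have just arrived in $S$. Then send the slots in $X$ to the exit.

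Finally, the first $2\nu$ slots move from $S$ to the exit.

The number of slots used is $2\nu+K\big(\nu+4Q\sum_{k<r}\omega_k\big)=\nu_r$. The marked moves are those of the $2K$ inner runs, so there are $(2K)^r$ of them. Each slot takes part in at most one run of $X$ and at most one run of $Y$.

During both phases, $S$ holds between $2\nu$ and $3\nu$ slots. We give it the label $z_r/\omega_r\in[2Q,3Q]$. At the marked moves, the other labels are as follows, where $\rho_X$ and $\rho_Y$ come from the induction hypothesis.

| | places of $X$ | places of $Y$ | spare place of category $k$ |
|---|---|---|---|
| Phase A | $3Q+\rho_X$ | $4Q$ | $4Q$ |
| Phase B | $4Q$ | $Q+\rho_Y$ | $z_k/\omega_k$ |

In Phase A, the filled places contribute exactly $3Q$ to each $z_k/\omega_k$ with $k<r$. In Phase B they contribute exactly $Q$. The inner labels are shifted by the same amounts, and the filled places have the largest permitted label. This proves (i).

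For (ii), a slot used for filling has visited only its current place in the channel. A slot taking part in the current run of $X$, and still inside $X$, has visited only places of $X$, so induction applies. A slot in $S$ has otherwise visited only places of $X$, whose labels are at least $3Q$ in both phases.

Finally, consider a slot inside $Y$ during Phase B. Its current label is at most $2Q$, while $S$ and the places of $X$ have labels at least $2Q$. Induction handles the places it has visited in $Y$. □

*Proof of Theorem 5.1.* Take a channel of depth $d$. Add an entrance with $n$ items of category $d+1$ and an exit with $n$ items of category $d+2$. Set $\omega_{d+1}=4^{-d}$ and $\omega_{d+2}=n$, and normalize $\omega$ to obtain $p$. The channel has at most $2\cdot4^d\omega_d=8\nu_{d-1}\le n$ items, so $m\le3n$.

Place one slot in the exit and all others in the entrance, and perform one run. By (1), at least one slot stays in the entrance throughout. The entrance's category thus always has level at least $4^d$, and the exit's category has level in $(0,1]$. Label these two places by those levels.

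Immediately before and after each marked move, the channel's labels lie in $[1,4^d]$. So the entrance has the largest label and the exit has the smallest. Slots in the entrance have visited no other place, and slots in the channel have not visited the exit. Together with Proposition 5.3, this verifies both conditions of Proposition 5.2.

Before a marked move, the current count vector is therefore optimal within the current $\Gamma$. After the move, a different count vector is uniquely optimal within the enlarged $\Gamma$. Hence the least attainable miscalibration strictly decreases at each of the $(2K)^d$ marked moves. It never increases between them, since $\Gamma$ grows.

Apply Proposition 3.2 to the set $\Gamma$ before the first marked move and the sets after each marked move. This gives $B\ge(2K)^d$. □

For $n=300^d$, these instances have $B\ge(532/300)^d\,n$ and $\min_kp_k=2^{-O(c)}$. By Theorem 4.4, no instance can have $2^{\Omega(c)}n$ breakpoints without an exponentially rare category.

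## 6 LIMITATIONS

Our results concern items with one category. They count the lists needed to cover all values of $\lambda$, and do not count Pareto-optimal lists that no weight selects.

The instances of Theorem 5.1 use long lists, rare categories and relevance values spanning many orders of magnitude. They settle the worst case for fixed $c$, but we have not measured how many breakpoints occur on real data. For short lists with position-discounted scores, Theorem 4.2 is the more informative bound.

When $c$ is much larger than $\log n$, Theorem 4.1 is weaker than the elementary bound of Section 3. We also do not claim that the dependence on $\eta$ in Theorem 4.4 is optimal.

## 7 CONCLUSION AND FUTURE WORK

For single-category items and fixed $c$, the worst-case number of breakpoints of the calibration trade-off curve is $(2^{c-2}-o(1))n$. It falls to exactly $(c-1)n$ when the slots share a ranking, and to about $(c-1)n/2$ when the target is uniform. In each case, a number of flow computations linear in $n$ recovers the entire curve, regardless of the size of the catalog.

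One open question is the largest possible exponent of $n$ when $c=O(\log n)$, which our bounds place between $1.1$ and $2$. Another is whether the exponential dependence on $c$ survives small random perturbations of the relevance scores.

## REFERENCES

[1] H. Abdollahpouri, Z. Nazari, A. Gain, C. Gibson, M. Dimakopoulou, J. Anderton, B. Carterette, M. Lalmas, and T. Jebara. 2023. Calibrated recommendations as a minimum-cost flow problem. In *WSDM*.

[2] P. J. Carstensen. 1983. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26.

[3] Y. Cong, C. Xu, and Y. Zhou. Large-scale trade-off curve computation for incentive allocation with cardinality and matroid constraints. arXiv:2609.20699.

[4] D. C. da Silva and D. Jannach. 2025. Calibrated recommendations: Survey and future directions. arXiv:2507.02643.

[5] T. K. Dey. 1998. Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry* 19.

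[6] P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim. 2021. Combinatorial contracts. In *FOCS*.

[7] M. J. Eisner and D. G. Severance. 1976. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM* 23.

[8] C. Greene and D. J. Kleitman. 1986. Longest chains in the lattice of integer partitions ordered by majorization. *European Journal of Combinatorics* 7.

[9] S. Ieong, R. McGrew, E. Nudelman, Y. Shoham, and Q. Sun. 2005. Fast and compact: A simple class of congestion games. In *AAAI*.

[10] K. Murota. 2003. *Discrete Convex Analysis*. SIAM.

[11] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. 2025. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544.

[12] S. Seymen, H. Abdollahpouri, and E. C. Malthouse. 2021. A constrained optimization approach for calibrated recommendations. In *RecSys*.

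[13] H. Steck. 2018. Calibrated recommendations. In *RecSys*.

[14] G. Tóth. 2001. Point sets with many $k$-sets. *Discrete & Computational Geometry* 26.

[15] A. F. Veinott, Jr. 1971. Least $d$-majorized network flows with inventory and statistical applications. *Management Science* 17.
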